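# A short convergence proof for the steepest descent method in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the two convergence theorems of Graña Drummond and Svaiter for steepest descent with approximate directions and Armijo backtracking. The objective is a continuously differentiable map from $\mathbb R^n$ to $\mathbb R^m$, and the order comes from a closed convex pointed cone $K$ with nonempty interior. The first theorem says that all accumulation points of the iterates are $K$-critical. The second says that the whole sequence converges to a weak $K$-minimizer, provided that the objective is $K$-convex, every $K$-decreasing sequence of its values is bounded below by one of its values, and the directions are scalarization compatible.

The only lemma we need is the one which shows that the line search terminates. We use no continuity property of the steepest descent direction or of its optimal value, no uniform Taylor estimate, and no theorem on quasi-Fejér sequences.

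*Keywords:* Vector optimization; Steepest descent; Armijo rule; $K$-criticality; $K$-convexity

## 1. Introduction

In vector optimization, objective values are compared by means of a cone $K$, and a descent method must improve the objective in this partial order at each step. Fliege and Svaiter [5] introduced such a method for the componentwise order. Graña Drummond and Svaiter [7] extended it to any closed convex pointed cone with nonempty interior. For continuously differentiable objectives, they proved that accumulation points are $K$-critical [7, Theorem 4.2]. From this they derived their main result [7, Theorem 6.3]: if the objective is $K$-convex, and Assumptions A1 and A2 of Section 5 hold, then the whole sequence converges to a $K$-critical point. The scalar model for this result is due to Burachik et al. [4]; see also Kiwiel and Murty [8].

The proof in [7] has three main tools. The first is a stability analysis of the subproblem that defines the direction: its solution and optimal value depend continuously on the point, and approximate solutions lie near the exact one. The second is an Armijo estimate that holds uniformly over nearby points, nearby directions and an interval of stepsizes. The third is the convergence theorem for quasi-Fejér sequences.

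The later proofs known to us keep most of this structure. For the componentwise order, Bento et al. [3] use the stability analysis and quasi-Fejér convergence, and they distinguish two cases according to whether the stepsizes tend to zero. Bello Cruz et al. [1] treat $K$-quasiconvex constrained problems, quoting criticality of accumulation points from Fukuda and Graña Drummond [6] and then applying the quasi-Fejér theorem. Wang, Wang and Li [11], who work on Riemannian manifolds, also quote both criticality for Armijo steps and the quasi-Fejér theorem.

Our purpose is to prove both theorems of [7], under their original hypotheses, without any of the three tools. The main point is that the exact steepest descent direction need not be examined at all. Being an approximate direction is a *closed* condition on the pair (point, direction), while passing the Armijo test strictly with one fixed stepsize is an *open* condition. So the lemma that makes the method well defined, applied at a limit pair, already proves criticality. In the convex case, full convergence then follows from the monotonicity of a single real sequence.

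The ingredients have precedents. Arguments based on closedness and on locally uniform decrease go back to Zangwill [12] and Polak [9]. Taking limits in the Armijo test at a fixed trial stepsize occurs in [5] and in the second case of [3, Theorem 5.1]. The distance estimate in Section 5 is that of [4] and [7, Lemma 6.1]. Absorbing its error term into a monotone quantity is a standard device, and a summed inequality of this kind appears in [11, (3.17)]. What we contribute is the shorter route to the theorems.

Section 2 fixes the notation. Section 3 describes the method and shows that it is well defined. Sections 4 and 5 prove the two theorems, and Section 6 compares the argument with the earlier ones.

## 2. Basic definitions

Throughout, $K\subset\mathbb R^m$ is a closed convex pointed cone with nonempty interior. We write $y\preccurlyeq_K y'$ if $y'-y\in K$, and $y\prec_K y'$ if $y'-y\in\operatorname{int}(K)$. The objective $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, with Jacobian $JF$.

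A point $x$ is *$K$-critical* if no $u\in\mathbb R^n$ satisfies $JF(x)u\prec_K0$. It is a *weak $K$-minimizer* if no $z\in\mathbb R^n$ satisfies $F(z)\prec_K F(x)$.

Let $K^*=\{w\mid\langle w,y\rangle\ge0\ \ \forall y\in K\}$. As in [7], fix a compact set $C\subset K^*\setminus\{0\}$ whose convex hull generates the cone $K^*$, and put

$$\varphi(y):=\max_{w\in C}\langle w,y\rangle .$$

This function is continuous and positively homogeneous, and

$$y\prec_K0\iff\varphi(y)<0. \tag{1}$$

Indeed, the identity $K=K^{**}$ for closed convex cones [10, Theorem 14.1] gives $-K=\{\varphi\le0\}$, so the open set $\{\varphi<0\}$ lies in $-\operatorname{int}(K)$. Conversely, if $y\prec_K0$ and $w\in C$, then $y+\varepsilon w\in-K$ for some $\varepsilon>0$, whence $\langle w,y\rangle\le-\varepsilon\|w\|^2<0$.

## 3. The $K$-steepest descent method

Fix $\beta\in(0,1)$ and $\sigma\in[0,1)$. Let $T:=\{1,\frac12,\frac14,\dots\}$, and define the continuous function

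$$q(x,v):=\varphi(JF(x)v)+\tfrac12\|v\|^2 .$$

**Definition 3.1.** A vector $v$ is a *$\sigma$-approximate direction* at $x$ if

$$q(x,v)\le(1-\sigma)\,q(x,u)\qquad\text{for all }u\in\mathbb R^n. \tag{2}$$

This is the condition $q(x,v)\le(1-\sigma)\min_u q(x,u)$ of [7, Definition 3.4], written without the minimum. Such directions exist: $q(x,\cdot)$ is coercive and vanishes at $0$, so it has a minimizer, and any minimizer satisfies (2).

**Algorithm** ([7, Algorithm 2]). Start from any $x^0\in\mathbb R^n$. For $k=0,1,\dots$:

1. Stop if $x^k$ is $K$-critical.
2. Pick any $\sigma$-approximate direction $v^k$ at $x^k$.
3. Let $t_k$ be the largest $t\in T$ such that
$$F(x^k+tv^k)\preccurlyeq_K F(x^k)+\beta t\,JF(x^k)v^k. \tag{3}$$
4. Put $x^{k+1}:=x^k+t_kv^k$.

The following standard lemma shows that $t_k$ exists.

**Lemma 3.2.** *Suppose that $x$ is not $K$-critical and that $v$ is a $\sigma$-approximate direction at $x$. Then $JF(x)v\prec_K0$, in particular $v\ne0$, and for some $t\in T$,*

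$$F(x+tv)\prec_K F(x)+\beta t\,JF(x)v. \tag{4}$$

**Proof.** By (1), there is $u$ with $\varphi(JF(x)u)<0$. For small $s>0$,

$$q(x,su)=s\,\varphi(JF(x)u)+\tfrac12s^2\|u\|^2<0 .$$

Hence $q(x,v)<0$ by (2), and $JF(x)v\prec_K0$ by (1). As $t\downarrow0$,

$$\frac{F(x+tv)-F(x)}{t}-\beta JF(x)v\ \longrightarrow\ (1-\beta)JF(x)v .$$

The limit lies in the open cone $-\operatorname{int}(K)$, so (4) holds for all small $t>0$. $\square$

## 4. Convergence analysis: the general case

A finite run ends at a $K$-critical point, so we consider an infinite run. By (3) and Lemma 3.2, $F(x^{k+1})\prec_K F(x^k)$ for all $k$.

We measure progress with one linear scalarization. Fix any $\bar w\in C$ and set

$$g(x):=\frac2\beta\,\langle\bar w,F(x)\rangle .$$

Taking $u=0$ in (2) gives $\langle\bar w,JF(x^k)v^k\rangle+\frac12\|v^k\|^2\le0$, that is,

$$\|v^k\|^2\le-\beta\langle\nabla g(x^k),v^k\rangle. \tag{5}$$

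Pairing (3), for $t=t_k$, with $(2/\beta)\bar w\in K^*$ and using (5), we get

$$t_k\|v^k\|^2\le g(x^k)-g(x^{k+1}). \tag{6}$$

**Theorem 4.1** ([7, Theorem 4.2]). *Every accumulation point of $\{x^k\}$ is $K$-critical.*

**Proof.** Let $x^{k_j}\to\bar x$. By (5), $\|v^k\|\le\beta\|\nabla g(x^k)\|$, so we may assume that also $v^{k_j}\to\bar v$. For each fixed $u$, inequality (2) passes to the limit. Thus $\bar v$ is a $\sigma$-approximate direction at $\bar x$.

Suppose that $\bar x$ is not $K$-critical. By Lemma 3.2, $\bar v\neq0$ and (4) holds at $(\bar x,\bar v)$ for some $t\in T$. Keep this $t$ fixed. Both sides of (4) are continuous in $(x,v)$ and $\operatorname{int}(K)$ is open, so (4) holds at $(x^{k_j},v^{k_j})$ for all large $j$. For these $j$, step 3 gives $t_{k_j}\ge t$.

By (6), the sequence $\{g(x^k)\}$ never increases, and it drops by at least $t\|\bar v\|^2/2$ infinitely often. Hence it tends to $-\infty$, contradicting $g(x^{k_j})\to g(\bar x)$. $\square$

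## 5. Convergence analysis: the $K$-convex case

The map $F$ is *$K$-convex* if

$$F(x+\lambda(z-x))-F(x)\preccurlyeq_K\lambda\,(F(z)-F(x))$$

for all $x,z\in\mathbb R^n$ and $\lambda\in[0,1]$. Since $K$ is closed, dividing by $\lambda$ and letting $\lambda\downarrow0$ yields

$$JF(x)(z-x)\preccurlyeq_K F(z)-F(x). \tag{7}$$

In particular, $F(z)\prec_K F(x)$ implies $JF(x)(z-x)\prec_K0$. So every $K$-critical point of a $K$-convex map is a weak $K$-minimizer.

The two further assumptions of [7] are as follows.

**A1.** For each $K$-decreasing sequence $\{y^k\}$ in $F(\mathbb R^n)$, there is $z\in\mathbb R^n$ with $F(z)\preccurlyeq_K y^k$ for all $k$.

**A2.** The directions are *scalarization compatible*: for each $k$, $v^k=-JF(x^k)^{\top}w^k$ with some $w^k\in\operatorname{conv}(C)$.

**Theorem 5.1** ([7, Theorem 6.3]). *If $F$ is $K$-convex and* A1, A2 *hold, then $\{x^k\}$ converges to a $K$-critical point, which is a weak $K$-minimizer.*

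**Proof.** By A1, the set $L:=\{z\mid F(z)\preccurlyeq_K F(x^k)\ \ \forall k\}$ is nonempty. Let $z\in L$. Since $w^k\in K^*$, A2 and (7) give

$$\langle v^k,x^k-z\rangle=\langle w^k,JF(x^k)(z-x^k)\rangle\le0. \tag{8}$$

Expanding the square, and using (8), $t_k\le1$ and (6), we obtain

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+t_k^2\|v^k\|^2\le\|x^k-z\|^2+g(x^k)-g(x^{k+1}).$$

Therefore

$$E_k(z):=\|x^k-z\|^2+g(x^k)-g(z)$$

is nonincreasing in $k$. Also $\|x^k-z\|^2\le E_k(z)$, because $g(z)\le g(x^k)$.

It follows that $\{x^k\}$ is bounded, so some subsequence $\{x^{k_j}\}$ converges to a point $x^*$. Letting $j\to\infty$ in $F(x^{k_j})\preccurlyeq_K F(x^k)$, which holds for $k_j\ge k$, shows that $x^*\in L$. We may thus take $z=x^*$. The monotone sequence $\{E_k(x^*)\}$ tends to $0$ along $\{k_j\}$, and hence

$$\|x^k-x^*\|^2\le E_k(x^*)\to0 .$$

The limit $x^*$ is $K$-critical by Theorem 4.1, and so it is a weak $K$-minimizer. $\square$

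**Remark.** To prove convergence to a $K$-critical point, we used convexity only to obtain $JF(x^k)(z-x^k)\preccurlyeq_K0$ for $z\in L$. Suppose merely that $F$ is *$K$-quasiconvex*, meaning that all sets $\{x\mid F(x)\preccurlyeq_K y\}$ are convex. Then $F(x^k+\lambda(z-x^k))\preccurlyeq_K F(x^k)$ for $\lambda\in[0,1]$, and differentiation at $\lambda=0$ gives the same inequality. So $\{x^k\}$ converges to a $K$-critical point whenever $F$ is $K$-quasiconvex, $L\ne\emptyset$ and A2 holds.

This is [1, Theorem 4.1] specialized to the present unconstrained algorithm. The proof given there also uses the characterization of $K$-quasiconvexity through extreme directions of $K^*$ from [2], which we do not need.

## 6. Final remarks

In [7], the main theorem rests on the criticality theorem and nine auxiliary statements. Their elementary parts remain in our argument and were proved above: termination of the line search, the decrease inequality, the expansion of the squared distance, and the inclusion $x^*\in L$. The following steps are no longer proved or quoted.

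| Step in earlier proofs | Where it occurs | What suffices here |
|---|---|---|
| Continuity of the exact direction and of the optimal value | [7, Lemma 3.3(3)]; [3, Lemma 4.2] | A limit in (2) with $u$ fixed |
| Distance from approximate to exact directions, by strong convexity | [7, Lemma 3.5]; [3, Lemma 4.4] | The choice $u=0$ in (2) |
| Uniform Armijo estimate, or a separate argument for vanishing stepsizes | [7, Proposition 3.6]; [3, Theorem 5.1] | Openness of (4) for one $t$ |
| Summability estimates and the quasi-Fejér theorem | [7, Lemma 4.1, Theorem 6.2]; [1, Lemmas 2.2, 4.2]; [11, Proposition 2.11, Lemma 3.3] | Monotonicity of $E_k(z)$ |

These omissions cost no generality. The cone need not be polyhedral, and every admissible $C$, every $\beta\in(0,1)$ and every $\sigma\in[0,1)$ are allowed. As in [7], neither Lipschitz continuity of $JF$ nor boundedness of level sets is assumed.
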